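# Exact Flow Tables and Stage Lower Bounds for One-Directional Measurement

Claude

*Autonomous unpublished manuscript*

***Abstract*— A packet crosses a switch pipeline once and cannot write back to a stage it has left. Measurement algorithms pay for this with hash collisions, weakened update rules and recirculation. We ask which of these costs are necessary. Collisions are not: given random hash functions, 22 stages and $O(n)$ words maintain an exact insertion-only table of $n$ flows, with high probability on any fixed stream of polynomial length. Other costs remain even with unlimited memory. Suppose that cells have $O(\log n)$ bits and packets must obtain exact answers on worst-case traffic. Then merging $n$ counters in groups chosen at run time needs $\Omega(\log n/\log\log n)$ stages. Software needs two memory accesses, and $O(\log n)$ stages suffice with randomization. Reproducing an $n$-counter conservative-update sketch or Space-Saving needs $\Omega(\log n/\log\log n)$ or $\Omega(\log\log n)$ stages, respectively. With any number of stages, reproducing conservative update over $T$ packets needs $\sqrt T/\mathrm{polylog}\,T$ cells of $\Theta(\log T)$ bits. The lower bounds are unconditional and allow randomization and arbitrary encodings.**

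***Index Terms*— Network measurements, switch pipelines, hash tables, compression, lower bounds.**

## I. Introduction

MEASUREMENT at line rate runs in pipelines whose stages own separate memories [2]. A packet visits the stages in order. To change an earlier stage it must be recirculated, which takes capacity from user traffic [3]. The Elastic sketch of Yang *et al.* [1] therefore makes one-directional insertion a design principle. That work and its neighbors accept three costs in return. To our knowledge, none of them has been proved necessary.

The first cost is collisions. The hardware version of the Elastic sketch reduces collisions between flows by adding sub-tables. With linear memory, this method stores $n$ flows using $O(\log\log n)$ sub-tables [4]. FlowRadar [5] uses a constant number of accesses, but its records are decoded outside the pipeline. One would like every packet to reach the state of its own flow within a constant number of stages.

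The second cost is compression. The Elastic sketch shrinks its counter array by merging groups of counters, and Yang *et al.* leave this step to the control plane on their switch. In software, merging one counter into another takes two accesses, however often the results are merged again. The obvious pipeline spends a new stage on every round of merging.

The third cost is a weaker update rule. Conservative update (CU) [6] and Space-Saving [7] compare counters before deciding which one to change. Pipeline designs alter these rules [8], [9] or recirculate packets [3]. The usual justification is that the standard memory layout needs a backward write. This leaves open whether another encoding, perhaps using more memory, could give the same answers.

We show that the first cost can be removed, and that the other two are inherent when exact answers are required. Our contributions are as follows.

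- **Exact flow tables take constantly many stages.** With random hash functions, 22 stages and $O(n)$ words give each of $n$ flows a permanent private index, starting with its first packet. This holds with high probability for a fixed stream of polynomial length without deletions (Theorem 1).
- **Every round of compression takes a stage.** When groups are revealed at run time and the array is large enough, $d$ rounds of Sum Compression take exactly $d+1$ stages, whatever the memory size. With $\Theta(\log n)$-bit cells, arbitrary merging takes between $\Omega(\log n/\log\log n)$ and $O(\log n)$ stages (Theorems 2 and 4).
- **CU and Space-Saving cannot be reproduced in constantly many stages** with cells of logarithmic width, on worst-case traffic (Theorems 7 and 8). For CU, even unlimited stages leave a memory cost of nearly the square root of the stream length.

These results are asymptotic. We have not optimized the constants or implemented the constructions.

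## II. Background and Related Work

### A. One-Directional Pipelines

A *pipeline* has $d$ stages, each an array of $w$-bit cells. A packet visits stages $1,\dots,d$ in order, and reads and rewrites at most one cell in each.

- The address depends on the packet and on what it read in earlier stages.
- The new content depends on the same information and on the old content.
- The packet's *answer* depends on the packet and on everything it read.

These rules may depend on a random string chosen in advance, which is not charged to memory. A pipeline *solves* a task if, on every packet sequence, each answer is correct with probability at least $2/3$. Logarithms are binary.

In our lower bounds the rules are arbitrary functions. They may encode data across cells, keep logs, and let packets do background work for other flows. In Theorems 1 and 2, a packet carries $O(1)$ words and a stage does $O(1)$ word operations and hash evaluations. We do not model the instruction set of a particular chip.

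Recirculation is forbidden unless stated otherwise. When it is allowed, a packet finishes its extra passes before the next packet enters.

### B. Earlier Methods

**Constructions.** The Domino compiler [10] rejects programs whose interdependent state does not fit one hardware unit. This does not exclude another program with the same behavior. Constant-time dictionaries [11], [12] are designed for memories that permit backward writes. We borrow their word-packed buckets, small overflow area and deferred insertions. Our merging algorithm is an online form of random tree contraction [13].

**Lower bounds.** Ordinary cell-probe bounds cannot explain the hardness of a task that software solves in two accesses. Bounds for non-adaptive structures [14], [15] do not apply, since pipelines choose addresses adaptively.

We use rounds of decreasing length, as in the chronogram method [16]. The closest use of this idea is the bound of Chen, Peng and Wu [17] for transformers with up to about $\log\log n$ layers. Their model and induction differ from ours, which removes one stage at a time by a Cauchy–Schwarz step in the style of [18].

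Krohn–Rhodes theory [19] shows that cascades of small automata cannot simulate all larger ones on unbounded inputs. Theorem 6 is a quantitative, randomized statement of this kind. Its moment calculation is familiar from two-source extractors [20].

## III. One-Directional Data Structures

### A. An Exact Flow Table

Fix an integer $c\ge1$. A measurement window has at most $n^c$ packets and at most $n$ flows. A flow ID fits in a word of at least $\log n$ bits.

**Rationale:** We first build a module in which a packet presents its flow $x$ and a value $v$, and receives the value presented by the *first* packet of $x$. A front part serves almost all flows. The remaining flows are so few that other packets can copy each of them into $\log n$ tables in the background. A bit mask then tells a lookup which table to use.

Insertion must visit the tables before the mask, while lookup must visit them after it. We therefore keep the tables twice, once on each side of the mask.

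**Data structure:** Set
$$b=\lceil5\log\log n\rceil,\quad B=\lceil n^{2/3}\rceil,\quad L=\lceil\log n\rceil,\quad M=\lceil n/\log n\rceil .$$
A clock stage numbers the packets and divides them into *batches* of $B$. Hash functions $h_0,\dots,h_{L-1}$ map flows to $[M]$. All hash functions are independent and fully random.

A *recent table* is one stage of $n$ cells. A flow hashes to one cell, which has room for the records of $6c+8$ flows. A record expires unless it was touched in the current or previous batch.

**Insertion:** The module has ten stages. The front part consists of the first two.

1. *Fingerprints.* A flow hashes to one of $\lceil n/b\rceil$ buckets and has a $b$-bit fingerprint. A bucket is one cell listing at most $6b$ distinct fingerprints. The packet finds its fingerprint, or appends it if there is room.
2. *Records.* Each list position has its own cell here. A packet that obtained a position writes $(x,v)$ if that cell is empty. If the cell now holds $x$, its value is the answer.

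A flow that gets no answer here is *spilled*. Nothing is removed from these stages, so all packets of a flow have the same status. Every packet continues through the back part.

3. *Filter.* A recent table marks the first packet of each spilled flow in each batch as a *request*.
4. *Scheduler.* One cell counts the requests of the current and previous batches, and the other packets of the current batch.
5. *Even log.* In an even batch, a request appends $(x,v)$ to this log, starting from position zero. In an odd batch, the $j$-th non-request packet ($j=0,1,\dots$) reads entry $\lfloor j/L\rfloor$ of the previous batch, if it exists. It becomes a *courier* for this entry, with index $\sigma=j\bmod L$.
6. *Odd log.* This is the same with the parities exchanged.
7. *Claims.* A courier for $(y,u)$ visits cell $(\sigma,h_\sigma(y))$ and writes $y$ if it is empty. It notes a *conflict* if the cell holds another flow.
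8. *Masks.* Each flow hashes to one of $n$ masks of $L$ bits. A courier with a conflict sets bit $\sigma$ in the mask of $y$. A request reads the mask of $x$ and selects an unset bit $\sigma$.
9. *Copies.* A courier writes $(y,u)$ to cell $(\sigma,h_\sigma(y))$ if it is empty. A request reads cell $(\sigma,h_\sigma(x))$. If it finds $x$, it replaces $v$ by the stored value.
10. *Answers.* A spilled packet looks up $x$ in a recent table. It refreshes the record if there is one, and otherwise stores $(x,v)$. The recorded value is its answer.

No packet is both a request and a courier, so no stage is accessed twice.

**Query:** Use two modules in series. In the first, a packet presents its serial number. It gets this number back exactly when its flow is new. One further stage counts such packets. In the second module, the packet presents that count. It receives the *rank* of its flow in order of first appearance. Including the clock, there are $1+10+1+10=22$ stages.

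*Theorem 1:* Fix $c$ and let $n$ be sufficiently large. The above pipeline has $O(n)$ cells of $O(1)$ words. For every window chosen independently of the hash functions, with probability at least $1-n^{-c}$ every packet receives the rank of its flow.

*Proof:* We bound three failure events for one module, and then check its answers.

*Too many flows spill.* Call a flow *bad* if its bucket receives more than $6b$ flows during the window, or if another flow has the same bucket and fingerprint. Every spilled flow is bad. The expected number of other flows in a flow's bucket is at most $b$. By Chernoff and union bounds, a flow is bad with probability at most
$$2^{-6b}+b2^{-b}\le 1/\log^4n .$$

Fix a set of flows. Changing the bucket and fingerprint of one flow changes the number of bad flows in this set by $O(b)$. By the bounded differences inequality [21], this number exceeds its mean by $n^{0.6}$ with probability $\exp(-\Omega(n^{0.2}/b^2))$. Apply this to the whole window and to each batch. Except with probability $n^{-\omega(1)}$, at most $n/\log^3n$ flows spill and each batch has at most $B/\log^3n$ requests.

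Since $(L+1)B/\log^3n\le B$, each log entry gets all its $L$ couriers by the end of the following batch.

*A recent table overflows.* Two consecutive batches contain at most $2B$ flows. Over the whole window, a recent table overflows with probability at most
$$n^c\cdot n\,(2B/n)^{6c+9}=O(n^{-c-2}).$$

*A mask fills.* Condition on the set of spilled flows, which depends only on the front part. Except with probability $n^{-\omega(1)}$, each mask receives at most $\log n$ of them. Condition on this assignment too.

Bit $\sigma$ of a mask can be set only if one of its flows collides with another spilled flow under $h_\sigma$. The probability of such a collision is at most
$$\log n\cdot\frac{n/\log^3n}{M}\le\frac1{\log n}.$$
These collision events are independent over $\sigma$. Some mask therefore fills with probability at most $n(\log n)^{-L}=n^{-\omega(1)}$.

*Correctness.* Assume that none of these failures occurs. The front part answers its flows correctly. Let a spilled flow $x$ first appear in batch $t$, with value $v^*$. Its first packet finds no copy of $x$ and stores $v^*$ in stage 10. This record answers its packets in batches $t$ and $t+1$.

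During batch $t+1$, the couriers for $(x,v^*)$ are the first couriers for $x$. Stages 7 and 9 always hold the same flows in the same cells. So for each $\sigma$, either the courier sets bit $\sigma$, or it leaves $(x,v^*)$ in stage 9 permanently. Any request in a later batch selects an unset bit and obtains $v^*$. Thus every record of $x$ in stage 10 has value $v^*$.

A union bound over the two modules completes the proof. □

One more stage, indexed by rank, can run any per-flow state machine whose state fits in a cell. Each packet can then learn, for example, the exact current size of its flow.

### B. Merging Counters

In the *merging problem* there are $n$ named counters, initially zero, with arithmetic modulo $2^w$. Each packet carries one operation:

- add$(a,v)$ adds $v$ to counter $a$;
- read$(a)$ returns its value;
- merge$(a,b)$ adds counter $a$ to a different counter $b$ and retires the name $a$.

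The Sum Compression of [1] is a sequence of such merges. There the groups are fixed in advance. Here they are revealed at run time.

**Rationale:** We build a *level* of four stages that removes a constant fraction of the merges. It passes what remains to the next level, as another instance of the same problem. For this purpose a merge may carry an extra amount $v$ to be added to its target.

**Data structure:** A level colors each name *early* or *late*, independently and uniformly. Each name $a$ has a local sum $S[a]$ and a *handle* $H(a)$, which is a name at the next level. Initially $H(a)=a$, and only late names change their handles. We maintain
$$\mathrm{value}(a)=S[a]+\mathrm{value}_{\rm next}(H(a)).\tag{1}$$
The four stages hold the sums, a flag for each early name, and two copies of the handles of late names.

**Insertion:** An add changes $S$ and goes no further. A merge of $a$ into $b$ proceeds as follows.

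1. Compute $u=S[a]+v$.
2. If $b$ is early, flag it as having been a target. Otherwise, if $a$ is early, read its flag.
3. If $b$ is late, read its handle and record that it has been a target. If this is the first merge into $b$ and $a$ is early, set $H(b)=a$.
4. If $a$ is late, read $H(a)$ from the second copy. Otherwise, write any change of $H(b)$ to this copy.

Call the merge *eligible* if $a$ has never been a target, or if it is the first merge into $b$. If it is eligible, $a$ is early and $b$ is late, pass on add$(H(b),u)$. In all other cases, pass on a merge of $H(a)$ into $H(b)$ with extra amount $u$.

**Query:** A read of $a$ collects $S[a]$ and passes on read$(H(a))$.

After the last level, one stage stores plain counters. A merge that reaches it is completed by recirculation.

*Theorem 2:* Let $w\ge\log n+2$, and fix the operations independently of the colors. With $d$ stages and $O(dn)$ cells, all answers are exact, and the expected fraction of merges that recirculate is at most $(7/8)^{\lfloor(d-1)/4\rfloor}$. With $O(\log n)$ stages, no packet recirculates, with probability at least $1-1/n$.

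*Proof:* A name that has never been a target has value zero at the next level. Its handle can therefore be dropped when it is a source, or replaced when it first becomes a target. This shows that removed merges preserve (1), and forwarded merges clearly do. Live names keep distinct handles, so the next level receives a valid instance.

Suppose a level receives $m$ merges. Their sources are distinct, and each source that has been a target received its own first merge. The number of merges with such a source is thus at most the number of first merges. Hence at least $m/2$ merges are eligible.

Eligibility does not depend on this level's colors, so each eligible merge is removed with probability $1/4$. At most $7m/8$ merges remain in expectation. Iterate over the levels. The last claim follows from $m<n$ and Markov's inequality. □

## IV. Formal Analysis

### A. Stages With Unlimited Memory

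Our hard input compresses an array $d$ times using random groups. It is enough to track the parity of each counter.

*Definition 1:* A *compression game* has sizes $n_0,\dots,n_d$, with $n_d=2$. Choose $q_0\in\{0,1\}^{n_0}$ and maps $x_i:[n_{i-1}]\to[n_i]$ independently and uniformly. Set
$$q_i[b]=\bigoplus_{a:\,x_i(a)=b}q_{i-1}[a].$$
An *encoding* turns the game into traffic. Round 0 is any packet sequence determined by $q_0$. For $1\le i\le d$, round $i$ has at most $\ell_i$ packets, determined by $x_i$ alone. A fixed query packet follows.

*Lemma 3:* Suppose that $\ell_1\ge n_0$ and that, for some choice of $\ell_{d+1}$,
$$n_i\le \ell_{i+1}\le\frac{n_{i-1}}{512\,dw}\qquad(1\le i\le d).\tag{2}$$
Then the query packet of a $d$-stage pipeline guesses $q_d[1]$ with probability less than $0.57$. This holds for any number of cells and any initial memory independent of the game.

*Proof:* Fix the random string and the initial memory. Let $K_i=4d\ell_{i+1}$.

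An *$i$-reader* is a decision tree that inspects at most $K_i$ cells of stages $1,\dots,i$, as they are after round $i$, and outputs a number in $[-1,1]$. Call a binary vector $\xi$ *balanced* if its fraction of ones lies in $[1/4,3/4]$. Write $\chi_\xi(q)=(-1)^{\langle\xi,q\rangle}$.

We prove by induction that every $i$-reader $f$ and every balanced $\xi\in\{0,1\}^{n_i}$ satisfy
$$\big|\mathbb E[f\,\chi_\xi(q_i)]\big|\le e^{-n_i}.\tag{3}$$
A 0-reader is constant, so for $i=0$ the expectation is zero. Now let $i\ge1$, and let $h=(q_0,x_1,\dots,x_{i-1})$ be the history before round $i$.

*Step 1: guess the old contents of stage $i$.* The tree $f$ has at most $2^{K_iw}$ leaves. A leaf $\tau$ names at most $K_i$ cells and prescribes their contents. Let $C$ assign contents to those cells of $\tau$ that lie in stage $i$. There are at most $4^{K_iw}$ pairs $(\tau,C)$.

Imagine running round $i$ with map $x$ after history $h$, with those stage-$i$ cells starting from $C$. Let $G_{\tau,C}(x,h)$ indicate that all prescriptions of $\tau$ then hold.

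For fixed $x$, this indicator can be computed from the old contents of at most $K_i+d\ell_i$ cells in stages $1,\dots,i-1$. To do so, run the packets through these stages, looking up each cell when it is first touched. This determines which packets visit each cell of stage $i$, and which rewriting rules they apply. A stage-$i$ cell is unaffected by other cells of its stage, so $C$ now determines the final contents of the cells it covers. Finally, look up any untouched cells of $\tau$ in earlier stages.

Let $I_{\tau,C}(h)$ indicate that $C$ gives the true old contents. Then
$$f=\sum_{\tau,C}f(\tau)\,I_{\tau,C}(h)\,G_{\tau,C}(x_i,h).\tag{4}$$

*Step 2: remove the guess.* We have $\chi_\xi(q_i)=\chi_{\xi\circ x_i}(q_{i-1})$. The factor $f(\tau)I_{\tau,C}(h)$ does not depend on $x_i$ and has absolute value at most one. By Cauchy–Schwarz, one term of (4) contributes at most
$$\mathbb E_h\big|\mathbb E_x\,G(x,h)\chi_{\xi\circ x}(q_{i-1})\big|
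\le\Big(\mathbb E_{x,x'}\mathbb E_h\big[G(x,h)G(x',h)\chi_\eta(q_{i-1})\big]\Big)^{1/2}.\tag{5}$$
Here $G=G_{\tau,C}$, the map $x'$ is an independent copy of $x$, and $\eta=(\xi\circ x)\oplus(\xi\circ x')$.

*Step 3: apply induction.* The hypotheses give $\ell_i\ge n_{i-1}\ge4\ell_{i+1}$, so $2(K_i+d\ell_i)\le K_{i-1}$. For fixed $x,x'$, the product $G(x,h)G(x',h)$ is therefore an $(i-1)$-reader.

If $\xi$ has density $\theta$, the bits of $\eta$ are independent with mean $2\theta(1-\theta)\in[3/8,1/2]$. By Hoeffding's inequality, $\eta$ is unbalanced with probability at most $2e^{-n_{i-1}/32}$. When it is balanced, the inner expectation in (5) is at most $e^{-n_{i-1}}$.

Summing over $(\tau,C)$ and using (2), we obtain
$$\big|\mathbb E[f\chi_\xi(q_i)]\big|\le4^{K_iw}\sqrt3\,e^{-n_{i-1}/64}
\le\sqrt3\,e^{(8\ln2-8)\,dw\,\ell_{i+1}}\le e^{-n_i}.$$
This proves (3).

The query's guess, written as $\pm1$, is a $d$-reader, and $\xi=(1,0)$ is balanced. Its success probability is at most $(1+e^{-2})/2<0.57$. Averaging over the random string and initial memory preserves this bound. □

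*Theorem 4:* Let $\lambda=512dw$ and $n\ge4\lambda^d$.

1. No $d$-stage pipeline solves the merging problem on $n$ counters, whatever its memory size. This holds even for $d$ rounds that each compress one array into the next. For such inputs, $d+1$ stages suffice.
2. If a $d$-stage pipeline solves the problem using recirculation, then on some traffic it makes at least $\lambda^{-d}/100$ recirculations per packet in expectation.

In particular, for $w=O(\log n)$ the problem needs $\Omega(\log n/\log\log n)$ stages without recirculation.

*Proof:* Take $n_i=\ell_{i+1}=2\lambda^{d-i}$. Use an array of $n_i$ counters for each $q_i$, which makes fewer than $4\lambda^d$ counters. Round 0 adds the bits of $q_0$ to array 0. Round $i$ merges counter $a$ of array $i-1$ into counter $x_i(a)$ of array $i$. The query reads the first counter of array $d$, whose parity is $q_d[1]$.

Lemma 3 gives the lower bound in part 1. For the upper bound, store array $i$ in stage $i+1$.

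For part 2, disable recirculation during the game. This changes only those executions that would have recirculated. They must therefore have probability at least $2/3-0.57>0.09$. The game has a fixed number of packets, at most $8\lambda^d$, which gives the stated rate. □

Lemma 3 allows any initial memory, so the rate in part 2 persists when the game is repeated on fresh counters.

### B. Memory With Unlimited Stages

We next allow any number of stages, and let the control plane inspect the entire final memory. The hard input defeats the cells one at a time.

*Lemma 5:* Let a pipeline have $s\le2^{w/2}$ cells in total, and let $\mathbb F$ be the field of size $Q=2^{4w+8}$. Choose $y_0\in\mathbb F$ and polynomials $p_1,\dots,p_s$ of degree less than $2s$, independently and uniformly. Set $y_j=p_j(y_{j-1})$.

Suppose that block 0 of the traffic is determined by $y_0$, and block $j$ by $p_j$ alone. Then the first bit of $y_s$ can be guessed from the final memory with probability at most $9/16$.

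*Proof:* Fix the random string and number the cells in stage order. For each $j$, the contents of the first $j$ cells after a packet depend only on that packet and their previous contents.

Let $Y_j$ and $Z_j$ be the contents of the first $j$ cells just before and just after block $j$. Thus $Y_j$ consists of $Z_{j-1}$ and one more cell, and $Z_j$ is a function of $(Y_j,p_j)$.

Let $\delta_j$ be the total variation distance from the law of $(Z_j,y_j)$ to the nearest law whose second coordinate is uniform and independent of the first. We have $\delta_0=0$. We show that $\delta_j\le\delta_{j-1}+1/(16s)$.

At a cost of $\delta_{j-1}$, replace the law of $(Z_{j-1},y_{j-1})$ by that nearest law, keeping the conditional law of the extra cell. The polynomial $p_j$ remains independent of these variables. Let $\pi$ be the law of $y_{j-1}$ given $Y_j$, and put $\mu=\max_a\pi(a)$. The extra cell has $2^w$ values, so
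$$\mathbb E\,\mu\le2^w/Q.\tag{6}$$

For each of the at most $2^{sw}$ values $z$ of $Z_j$, fix any test set $A_z\subseteq\mathbb F$. Condition on $Y_j$ and define
$$X_z=\sum_a\pi(a)\big(\mathbf 1[p_j(a)\in A_z]-|A_z|/Q\big).$$
The values of $p_j$ are $2s$-wise independent and uniform. Hence $\mathbb E X_z^{2s}$ is the same as for fully independent values. In that case Hoeffding's inequality gives $\Pr[|X_z|>t]\le2e^{-2t^2/\mu}$. Integrating,
$$\mathbb E X_z^{2s}\le2\,s!\,(\mu/2)^s\le(s\mu)^s .$$
It follows that
$$\mathbb E\max_z|X_z|\le\big(2^{sw}(s\mu)^s\big)^{1/(2s)}=\sqrt{2^ws\mu}.$$

Average over $Y_j$ and use (6). The test "$y_j\in A_{Z_j}$" distinguishes $y_j$ from an independent uniform element with advantage at most $\sqrt{4^ws/Q}\le1/(16s)$. The test sets were arbitrary, so the recurrence follows. Thus $\delta_s\le1/16$. □

*Theorem 6:* Let $T\le2^w$. There is a program with two $O(w)$-bit registers and $O(w)$-bit packets that has the following property. Any pipeline whose final memory determines the program's final state with probability $2/3$, on every stream of at most $T$ packets, has $\Omega(\sqrt T)$ cells.

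Conversely, with unrestricted stages and packet metadata, $O(\sqrt T)$ cells suffice for every deterministic program with $O(w)$-bit state and packets.

*Proof:* The program keeps $y_{j-1}$ in one register. It evaluates $p_j(y_{j-1})$ in the other by Horner's rule, taking one coefficient per packet. The last coefficient is marked. The input of Lemma 5 then has $2s^2+1$ packets, so correctness requires $2s^2+1>T$.

For the converse, use a clock, then a buffer for $\lceil\sqrt T\rceil$ packets, then $\lceil\sqrt T\rceil$ checkpoints. Give every cell its own stage. A packet computes the current state from the buffer and the latest checkpoint. When the buffer is full, it writes that state to the next checkpoint, and the buffer is reused. □

## V. Applications

A pipeline *reproduces* an algorithm if it solves the task of giving each packet that algorithm's estimate. It may store its data in any form.

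**Conservative Update:** Consider a CU sketch with two rows of $n$ counters. A flow selects one counter in each row. If their minimum is $m$, a packet raises both to at least $m+1$ and returns $m+1$. We assume that the sketch's hash functions are fixed and that every pair of counters is selected by some flow ID. The traffic may depend on these hash functions.

*Theorem 7:* Consider a pipeline that reproduces this sketch.

1. Whatever its memory size, it has $\Omega(\log n/\log(w\log n))$ stages.
2. Suppose it need only handle streams of at most $T\le2^w$ packets, and $n\ge Cw$ for a suitable constant $C$. Whatever its number of stages, it has $\Omega(\sqrt{T/w^3})$ cells.

*Proof:* Reserve one counter in each row. At the start, raise this pair above all values that will occur later. Pairing another counter with the reserved counter of the opposite row now increments it and returns its value.

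A *wire* is a counter whose value is a known *base* plus one bit. Increments raise its base. A packet on two wires in opposite rows acts as follows.

- If both have base $\beta$, both end with base $\beta+1$ and hold the AND of their bits.
- If the bases are $\beta+1$ and $\beta$, both end with base $\beta+1$. The first holds the OR, and the second keeps its bit.

An OR into a zero wire copies a bit, and an AND with a zero wire erases one. Represent each Boolean variable by two wires, holding it and its complement.

Any Boolean gate can now be evaluated with $O(1)$ scratch counters and $O(1)$ such packets, together with increments that align the bases. If the bases involved differ by at most $\Delta$, the gate costs $O(\Delta+1)$ packets and raises their maximum by $O(1)$.

For part 1 we may assume $d\le\log n$. Encode round $i$ of the compression game by computing each $q_i[b]$ with a balanced tree of XOR gates on fresh counters. Copy the results to fixed counters and raise them to a fixed base, so that the next round does not depend on $x_i$.

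The round has $O(n_{i-1})$ gates and raises the bases by $O(\log n)$. All bases are thus $O(d\log n)$, and the round has at most $\ell_i=\gamma n_{i-1}$ packets for some integer $\gamma=O(d\log n)$. The choice $n_i=2(512dw\gamma)^{d-i}$ and $\ell_{d+1}=2\gamma$ satisfies (2). The query reads the wire holding $q_d[1]$.

This encoding uses $O(n_0)$ counters. By Lemma 3 it cannot fit in the sketch, so $(512dw\gamma)^d=\Omega(n)$. Part 1 follows.

For part 2 we may assume that the number of cells is $s\le\sqrt T$. A Horner step in $\mathbb F$ takes $O(w^2)$ gates on $O(w)$ reusable wires, by shift-and-add multiplication. After each gate, raise all wires to a common base, at a cost of $O(w)$ packets. The input of Lemma 5, followed by a read of the first bit of $y_s$, takes $O(s^2w^3)$ packets. This number must exceed $T$. □

**Space-Saving:** This algorithm keeps $k$ counters labeled by flows. A packet increments its flow's counter and returns the new count. If the flow has no counter, it first takes over a smallest one.

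*Theorem 8:* For any tie-breaking rule and any memory size, a pipeline that reproduces Space-Saving satisfies
$$5\cdot9^d\log(1024dw)>\log k .$$
For $w=O(\log k)$, it has $\Omega(\log\log k)$ stages.

*Proof:* A wire is now a counter with a known label and a value $\beta$ or $\beta+1$. Suppose there are $W$ wires with a common base $\beta$. All other counters are *parked*, meaning that they are too large to be selected during the rest of the input.

To apply a gate to two wires, first send the label of every other wire twice. Then send a fresh label twice, and another fresh label twice. The first fresh label takes the smaller of the two counters, and the second takes the remaining one. They hold the AND and the OR, regardless of ties. All wires now have base $\beta+2$, at a cost of $2W$ packets.

This gate consumes its inputs, so we evaluate formulas and supply a separate wire for every leaf. The parity of any subset of $r\ge2$ bits has a formula over their literals with at least one gate and at most $4r^2$ leaves. So does its complement.

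Set $n_d=2$, $\ell_{i+1}=n_i^9$ and $n_{i-1}=512dw\,n_i^9$. These values satisfy (2). After round $i$ we keep $c_i$ copies of each literal of $q_i$, where
$$c_d=1,\qquad c_{i-1}=8n_{i-1}^2n_ic_i .$$
These copies supply all the leaves needed in round $i$. The round starts with $W_i=2n_{i-1}c_{i-1}$ wires. Downward induction gives $2n_ic_i\le\ell_{i+1}\le n_{i-1}$, and hence $W_i\le8n_{i-1}^4\le\ell_i$.

Evaluate the formulas, giving their outputs fixed labels. Pad to exactly $W_i$ steps by steps that raise all wires by two, so that the final base is also fixed. Then park every wire other than the outputs by sending its label $n_{i-1}$ times. This exceeds the number of later packets by at least two. The round depends only on $x_i$, and its length is at most
$$2W_i^2+W_in_{i-1}\le n_{i-1}^9=\ell_i .$$

Round 0 loads $W_1$ wires and parks any remaining counters. The query sends the label of the wire holding $q_d[1]$. Lemma 3 therefore forces $k<W_1\le n_0^5$. The recurrence for $n_i$ gives $\log n_0\le9^d\log(1024dw)$, which proves the claim. □

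## VI. Conclusion

One-directional insertion does not force collisions. Within a polynomially long window, random hashing gives an exact insertion-only flow table in constantly many stages and linear memory. It does force a growing number of stages for run-time merging, CU and Space-Saving, when cells have logarithmic width, and no amount of memory removes this need.

The lower bounds concern exact answers on worst-case traffic. They do not rule out a different sketch with a similar error guarantee, or compression along a grouping fixed in advance. We leave open the $\log\log n$ gap for merging, the cost of Max Compression, and flow tables with deletions.

## References

[1] T. Yang *et al.*, "Adaptive measurements using one Elastic sketch," *IEEE/ACM Trans. Netw.*, 2019.

[2] P. Bosshart *et al.*, "Forwarding metamorphosis: Fast programmable match-action processing in hardware for SDN," in *Proc. SIGCOMM*, 2013.

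[3] R. Ben Basat, X. Chen, G. Einziger, and O. Rottenstreich, "Efficient measurement on programmable switches using probabilistic recirculation," in *Proc. ICNP*, 2018.

[4] A. Broder and A. Karlin, "Multilevel adaptive hashing," in *Proc. SODA*, 1990.

[5] Y. Li, R. Miao, C. Kim, and M. Yu, "FlowRadar: A better NetFlow for data centers," in *Proc. NSDI*, 2016.

[6] C. Estan and G. Varghese, "New directions in traffic measurement and accounting," *ACM Trans. Comput. Syst.*, 2003.

[7] A. Metwally, D. Agrawal, and A. El Abbadi, "Efficient computation of frequent and top-k elements in data streams," in *Proc. ICDT*, 2005.

[8] V. Sivaraman *et al.*, "Heavy-hitter detection entirely in the data plane," in *Proc. SOSR*, 2017.

[9] Y. Zhao *et al.*, "LightGuardian: A full-visibility, lightweight, in-band telemetry system using sketchlets," in *Proc. NSDI*, 2021.

[10] A. Sivaraman *et al.*, "Packet transactions: High-level programming for line-rate switches," in *Proc. SIGCOMM*, 2016.

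[11] E. Demaine, F. Meyer auf der Heide, R. Pagh, and M. Pătraşcu, "De dictionariis dynamicis pauco spatio utentibus," in *Proc. LATIN*, 2006.

[12] Y. Arbitman, M. Naor, and G. Segev, "Backyard cuckoo hashing," in *Proc. FOCS*, 2010.

[13] G. Miller and J. Reif, "Parallel tree contraction and its application," in *Proc. FOCS*, 1985.

[14] J. Brody and K. G. Larsen, "Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures," *Theory Comput.*, 2015.

[15] K. G. Larsen, J. Nelson, and H. L. Nguyen, "Time lower bounds for nonadaptive turnstile streaming algorithms," in *Proc. STOC*, 2015.

[16] M. Fredman and M. Saks, "The cell probe complexity of dynamic data structures," in *Proc. STOC*, 1989.

[17] L. Chen, B. Peng, and H. Wu, "Theoretical limitations of multi-layer Transformer," 2024, arXiv:2412.02975.

[18] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, 1992.

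[19] K. Krohn and J. Rhodes, "Algebraic theory of machines. I," *Trans. Amer. Math. Soc.*, 1965.

[20] R. Raz, "Extractors with weak random seeds," in *Proc. STOC*, 2005.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
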